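# A SHORT PROOF OF THE NIKAIDO-ISODA REFORMULATIONS OF JOINTLY CONVEX GENERALIZED NASH EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For games with a common closed convex feasible set and continuous costs that are convex in each player's own variable, von Heusinger and Kanzow described equilibria as the zeros of three nonnegative functions. The first describes all generalized Nash equilibria. The other two, one constrained and one unconstrained, describe the normalized equilibria. We obtain all three characterizations, and the associated fixed point characterizations, from one cycle of three short implications. For continuously differentiable costs, the last two functions are continuously differentiable, and their stationary points are normalized equilibria under a pointwise strict monotonicity condition. We prove both stationary point theorems by one uniqueness argument, using a variational inequality from which the regularization term has dropped out. The hypotheses are the original ones, and the proofs are self-contained.

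**Key Words:** Jointly convex games, normalized Nash equilibria, Nikaido-Isoda function, D-gap function, stationary points, variational inequalities.

## 1 Introduction

The subject of this note is the generalized Nash equilibrium problem with shared convex constraints. We start by fixing the model.

A game has $N$ players, and player $\nu$ chooses the block $x^\nu\in\mathbb R^{n_\nu}$ of a vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$. Throughout, the cost $\theta_\nu:\mathbb R^n\to\mathbb R$ of this player is continuous in $x$ and convex in $x^\nu$. The common feasible set $X\subseteq\mathbb R^n$ is nonempty, closed and convex, and may be unbounded. Put

$$X_\nu(x^{-\nu}):=\{y^\nu\mid (y^\nu,x^{-\nu})\in X\},\qquad \Omega(x):=\prod_{\nu=1}^N X_\nu(x^{-\nu}),$$

so that $x\in\Omega(x)$ means the same as $x\in X$. A point $x\in X$ is a *generalized Nash equilibrium* if, for every $\nu$, the block $x^\nu$ minimizes $\theta_\nu(\cdot,x^{-\nu})$ over $X_\nu(x^{-\nu})$.

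The Nikaido-Isoda function [11] and its regularization with parameter $\gamma>0$ are

$$\Psi(x,y):=\sum_{\nu=1}^N\big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})\big],\qquad \Psi_\gamma(x,y):=\Psi(x,y)-\frac\gamma2\|x-y\|^2. \tag{1}$$

A point $x\in X$ is a *normalized Nash equilibrium* if $\Psi(x,y)\le0$ for all $y\in X$.

Von Heusinger and Kanzow [6] built three optimization problems from $\Psi_\gamma$. Their work culminates in an unconstrained one: for $0<\alpha<\beta$, the nonnegative function

$$x\mapsto\max_{y\in X}\Psi_\alpha(x,y)-\max_{y\in X}\Psi_\beta(x,y)$$

vanishes exactly at the normalized Nash equilibria. If the costs are continuously differentiable, so is this function, and a stationary point satisfying a strict monotonicity condition is a normalized Nash equilibrium. We prove this result together with its two constrained companions. This covers all seven theorems of [6], which we cite by their preprint numbers.

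The regularization originates with Fukushima [4], and the difference of two regularized functions with Peng [13] and Yamashita, Taji and Fukushima [15], all for variational inequalities. Gürkan and Pang [5] used the regularization for standard Nash games. Versions for abstract equilibrium problems appear in [1, 8, 10, 16] and are surveyed in [12]. A recent treatment of the regularized maximizer as a proximal step is given in [9].

The proofs of the unconstrained result that we know proceed in stages. They characterize the zeros of the constrained function, derive a fixed point characterization, and bound the difference from both sides by fixed point residuals. Smoothness is taken from sensitivity theory, and each stationary point theorem has its own computation.

In Section 2, we instead use the unconstrained condition as one link in a cycle of implications, so that all the characterizations are proved at once. Section 3 establishes smoothness and writes the gradient in a form suited to Section 4. There, stationarity is seen to mean that two particular points solve the same variational inequality. Section 5 compares the proof with the original one.

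The individual tools are classical. Lemma 2.1 is the usual level-boundedness argument, cf. [14, Theorem 1.17]. In Lemma 2.2, the second implication is a qualitative form of the lower estimate in [15] and [6, Lemma 4.1]. The third is the argument behind the auxiliary problem principle, see [2, 10] and [6, Theorem 3.3]. The proof of Theorem 3.1 follows Danskin [3]. The cancellation of the two partial gradients of the regularizing term is also used in [1, 10], and adding two variational inequalities also underlies [6, Lemma 4.4]. Our contribution lies in the two reductions described above, which we have not seen elsewhere. None of the cited results is assumed in the proofs.

As for notation, $\|\cdot\|$ is the Euclidean norm, $\nabla\theta_\nu$ is the full gradient of $\theta_\nu$, and $\nabla_{x^\nu}\theta_\nu$ is its $\nu$th block. The gradients of $\Psi_\gamma$ in its first and second arguments are $\nabla_x\Psi_\gamma$ and $\nabla_y\Psi_\gamma$.

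## 2 A Common Proof of the Three Reformulations

The function $\Psi$ is continuous, concave in $y$, and zero for $y=x$. Hence

$$t\,\Psi(x,y)\le\Psi\big(x,x+t(y-x)\big)\qquad\text{for all } x,y\in\mathbb R^n,\ t\in[0,1]. \tag{2}$$

In the next two lemmas, $C\subseteq\mathbb R^n$ is any fixed nonempty closed convex set. The first lemma ensures that the objects we need are well defined.

**Lemma 2.1** *Let $\gamma>0$. For each $x\in\mathbb R^n$, the function $\Psi_\gamma(x,\cdot)$ has exactly one maximizer over $C$, and this maximizer depends continuously on $x$.*

**Proof.** Let $x$ range over an arbitrary closed ball $B$, and let $M$ be the maximum of $\Psi(x,x+u)$ over $x\in B$, $\|u\|=1$. If $r:=\|y-x\|\ge1$, then (2) with $t=1/r$ gives $\Psi_\gamma(x,y)\le Mr-\frac\gamma2r^2$. Thus $\Psi_\gamma(x,y)\to-\infty$ as $\|y\|\to\infty$, uniformly in $x\in B$, whereas $\Psi_\gamma(\cdot,z)$ is bounded on $B$ for a fixed $z\in C$. So maximizers exist and lie in one compact set for all $x\in B$. They are unique by strict concavity.

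Let $x^k\to x$ in $B$, with maximizers $y^k$. Passing to the limit in $\Psi_\gamma(x^k,y^k)\ge\Psi_\gamma(x^k,y)$, $y\in C$, shows that every accumulation point of the bounded sequence $(y^k)$ is the maximizer for $x$. □

The second lemma contains all three reformulations. Note that it does not assume $x\in C$.

**Lemma 2.2** *Let $x\in\mathbb R^n$ and $0<\alpha<\beta$, and write $m_\gamma:=\max_{y\in C}\Psi_\gamma(x,y)$. The following are equivalent:*

*(i) $x\in C$ and $\Psi(x,y)\le0$ for all $y\in C$.*

*(ii) $m_\alpha=m_\beta$.*

*(iii) $x$ is the maximizer of $\Psi_\beta(x,\cdot)$ over $C$. Since $\Psi_\beta(x,x)=0$, this says that $x\in C$ and $m_\beta=0$.*

**Proof.** (i) ⇒ (ii). Both $\Psi_\alpha(x,\cdot)$ and $\Psi_\beta(x,\cdot)$ are nonpositive on $C$ and vanish at $x\in C$. So both maxima are zero.

(ii) ⇒ (iii). The maximizer $p$ of $\Psi_\beta(x,\cdot)$ over $C$ satisfies $\Psi_\alpha(x,p)\le m_\alpha=m_\beta=\Psi_\beta(x,p)$. But $\Psi_\alpha(x,y)>\Psi_\beta(x,y)$ for $y\ne x$. So $p=x$.

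(iii) ⇒ (i). For $y\in C$ and $t\in(0,1]$, the point $x+t(y-x)$ lies in $C$. By (2) and $m_\beta=0$,

$$t\,\Psi(x,y)\le\Psi\big(x,x+t(y-x)\big)\le\frac\beta2t^2\|y-x\|^2.$$

Divide by $t$ and let $t\downarrow0$. □

In particular, (i) and (iii) are equivalent for every $\beta>0$, since we may take $\alpha=\beta/2$.

For $\gamma>0$ and $0<\alpha<\beta$, the three objective functions of [6] are

$$\begin{aligned}
V_\gamma(x)&:=\max_{y\in\Omega(x)}\Psi_\gamma(x,y), && x\in X,\\
\hat V_\gamma(x)&:=\max_{y\in X}\Psi_\gamma(x,y), && x\in\mathbb R^n,\\
\hat V_{\alpha\beta}(x)&:=\hat V_\alpha(x)-\hat V_\beta(x), && x\in\mathbb R^n.
\end{aligned}$$

For $x\in X$, the set $\Omega(x)$ is closed and convex and contains $x$. By Lemma 2.1, the two maxima are therefore attained at unique points $y_\gamma(x)$ and $\hat y_\gamma(x)$, and $\hat y_\gamma$ is continuous on $\mathbb R^n$. The first maximization separates into blocks, so $y_\gamma^\nu(x)$ is the unique minimizer of $\theta_\nu(\cdot,x^{-\nu})+\frac\gamma2\|x^\nu-\cdot\|^2$ over $X_\nu(x^{-\nu})$.

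**Theorem 2.3** *Let $\gamma>0$ and $0<\alpha<\beta$. Then $V_\gamma$ and $\hat V_\gamma$ are nonnegative on $X$, and $\hat V_{\alpha\beta}$ is nonnegative on $\mathbb R^n$. Moreover:*

*(a) $x\in X$ is a generalized Nash equilibrium $\iff V_\gamma(x)=0\iff y_\gamma(x)=x$.*

*(b) $x\in\mathbb R^n$ is a normalized Nash equilibrium $\iff x\in X$ and $\hat V_\gamma(x)=0\iff\hat y_\gamma(x)=x$.*

*(c) $x\in\mathbb R^n$ is a normalized Nash equilibrium $\iff\hat V_{\alpha\beta}(x)=0$.*

**Proof.** Nonnegativity follows from $\Psi_\gamma(x,x)=0$ and $\Psi_\alpha\ge\Psi_\beta$. Parts (b) and (c) are Lemma 2.2 with $C=X$.

Part (a) is Lemma 2.2 with $C=\Omega(x)$. Indeed, (i) then says that $x$ minimizes $y\mapsto\sum_\nu\theta_\nu(y^\nu,x^{-\nu})$ over the product $\Omega(x)$. Block by block, this is the definition of a generalized Nash equilibrium. □

Thus, whenever an equilibrium of the relevant kind exists, these equilibria are exactly the global minimizers of $V_\gamma$ on $X$, of $\hat V_\gamma$ on $X$, and of $\hat V_{\alpha\beta}$ on $\mathbb R^n$, respectively.

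## 3 A Direct Proof of Smoothness

In this section and the next, all $\theta_\nu$ are continuously differentiable. Define

$$F_x(y):=\sum_{\nu=1}^N\big[\nabla\theta_\nu(y^\nu,x^{-\nu})-\nabla\theta_\nu(x)\big],\qquad\text{so that } F_x(x)=0.$$

Adding the same vector $d$ to $x$ and $y$ in (1) shifts the argument of every $\theta_\nu$ by $d$ and leaves the quadratic term unchanged. Differentiation at $d=0$ therefore gives, for every $\gamma$,

$$\nabla_x\Psi_\gamma(x,y)+\nabla_y\Psi_\gamma(x,y)=-F_x(y). \tag{3}$$

**Theorem 3.1** *Let all $\theta_\nu$ be continuously differentiable. Then each $\hat V_\gamma$, and hence $\hat V_{\alpha\beta}$, is continuously differentiable on $\mathbb R^n$. With $p=\hat y_\gamma(x)$,*

$$\nabla\hat V_\gamma(x)+F_x(p)=-\nabla_y\Psi_\gamma(x,p)=\big(\nabla_{x^\nu}\theta_\nu(p^\nu,x^{-\nu})\big)_{\nu=1}^N-\gamma(x-p). \tag{4}$$

**Proof.** Let $p':=\hat y_\gamma(x+h)$. Since $p$ and $p'$ are maximizers,

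$$\Psi_\gamma(x+h,p)-\Psi_\gamma(x,p)\le\hat V_\gamma(x+h)-\hat V_\gamma(x)\le\Psi_\gamma(x+h,p')-\Psi_\gamma(x,p').$$

As $h\to0$, we have $p'\to p$ by Lemma 2.1. By the mean value theorem and the continuity of $\nabla_x\Psi_\gamma$, both outer expressions equal $\nabla_x\Psi_\gamma(x,p)^Th+o(\|h\|)$. Hence $\nabla\hat V_\gamma(x)=\nabla_x\Psi_\gamma(x,\hat y_\gamma(x))$, which is continuous in $x$. The first equality in (4) is now (3), and the second is read off from (1). □

Solving (4) for $\nabla\hat V_\gamma(x)$ gives the gradient formula of [6, Theorem 3.5]. Subtracting the case $\gamma=\beta$ from the case $\gamma=\alpha$ gives that of [6, Theorem 4.3].

## 4 A Common Variational Inequality for Stationary Points

Fix $x\in\mathbb R^n$ and $0<\alpha<\beta$, and abbreviate $\hat y_\gamma:=\hat y_\gamma(x)$. The stationary point theorems require strict monotonicity of $F_x$ at a single pair of points $(u,v)$.

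**Assumption 4.1** *Either $u=v$, or $\big(F_x(u)-F_x(v)\big)^T(u-v)>0$.*

For the pair $(x,\hat y_\alpha)$, this is exactly Assumption 3.6 of [6]. For the pair $(\hat y_\beta,\hat y_\alpha)$, it is exactly Assumption 4.5 of [6].

**Theorem 4.2** *Let all $\theta_\nu$ be continuously differentiable. Then $x$ is a normalized Nash equilibrium in each of the following cases:*

*(a) $x\in X$, $\nabla\hat V_\alpha(x)^T(z-x)\ge0$ for all $z\in X$, and Assumption 4.1 holds for $(x,\hat y_\alpha)$.*

*(b) $\nabla\hat V_{\alpha\beta}(x)=0$, and Assumption 4.1 holds for $(\hat y_\beta,\hat y_\alpha)$.*

**Proof.** For $q\in\mathbb R^n$, consider the variational inequality

$$u\in X,\qquad\big(q+F_x(u)\big)^T(z-u)\ge0\quad\text{for all } z\in X. \tag{5}$$

If $u$ and $v$ solve (5) for the same $q$, then testing each with the other and adding gives $(F_x(u)-F_x(v))^T(u-v)\le0$. So Assumption 4.1 for this pair forces $u=v$.

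By (4), the first-order condition for the maximizer $\hat y_\gamma$ says that it solves (5) with $q=\nabla\hat V_\gamma(x)$. Take $q=\nabla\hat V_\alpha(x)$. Then $\hat y_\alpha$ is one solution, and stationarity supplies another.

(a) Since $F_x(x)=0$, the point $x$ is also a solution. Hence $\hat y_\alpha=x$.

(b) Since $q=\nabla\hat V_\beta(x)$, the point $\hat y_\beta$ is also a solution. Hence $\hat y_\alpha=\hat y_\beta$, and (4) gives $0=\nabla\hat V_{\alpha\beta}(x)=(\beta-\alpha)(x-\hat y_\alpha)$. Again $\hat y_\alpha=x$.

In both cases, Theorem 2.3(b) completes the proof. □

**Remark 4.3** The strict inequality in Assumption 4.1 cannot be made weak. For $N=1$, $X=\mathbb R$ and $\theta_1(x)=x$, we have $F_x\equiv0$ and $\hat V_\gamma\equiv1/(2\gamma)$. Every point is then stationary for both problems, although the game has no equilibrium.

## 5 Final Remarks

The table shows where each result of [6] is recovered and what replaces its proof.

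| Results of [6] | Argument in [6] | Argument here |
|---|---|---|
| Characterizations in Theorems 2.2, 3.3, 4.2 and Propositions 2.3, 3.4 | Five separate equivalences (one by analogy) and the two-sided estimate of Lemma 4.1 | Three implications (Lemma 2.2), read off in Theorem 2.3 |
| Maximizers and smoothness in Theorems 2.2(c), 3.3(c), 3.5, 4.3 | Hogan's results on point-to-set maps [7] and Danskin's theorem, both quoted | Direct proofs (Lemma 2.1 and Theorem 3.1) |
| Stationary points in Theorems 3.7, 4.6 | Two separate blockwise computations and Lemma 4.4 | One uniqueness argument for (5) (Theorem 4.2) |

No hypothesis has been added. The set $X$ may be unbounded, Section 2 uses no derivatives, Sections 3 and 4 use only continuous first derivatives, and monotonicity is required only at the pairs of points used in [6].

The savings come from two properties of the regularizing term. It vanishes only at $y=x$, so two maxima with different parameters can agree only if $x$ itself is the maximizer. It also depends only on $x-y$, so it cancels in (3), and the maximizers for all parameters are governed by the same mapping $F_x$.
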